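# Admissible Wavenumbers for the Phaseless Inverse Random Source Problem on a Pixel Grid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many wavenumbers, and how large, are needed to recover a planar random Helmholtz source from phaseless statistics on a circle, when its mean and variance are constant on $N\times N$ pixels. With $M$ wavenumbers of size $K$, where $CN\le K\le N^2$, the threshold is $MK\approx N^2$. If $MK\le cN^2$, every choice is exponentially unstable. If $MK\ge CN^2\log^2N$, most choices give Lipschitz stability with a polynomial constant. For fixed $M$, most choices of size $N^{2+2/(M+2)+\varepsilon}$ suffice. In particular, a single wavenumber of size $N^{8/3+\varepsilon}$ is usually enough. Every wavenumber above $CN^3$ is enough, and lowering this last exponent would improve the Bambah–Chowla bound for gaps between sums of two squares. The proofs reduce stability to the distribution of large circles modulo the integer lattice.

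**keywords**: Stochastic Helmholtz equation; Inverse random source problem; Phaseless data; Lipschitz stability; Lattice points in thin annuli

## 1 Introduction

Inverse source problems arise in acoustic imaging, geophysics and antenna synthesis. One wavenumber cannot determine a general source, whereas a band of wavenumbers does, with a stability that improves as the band widens [3, 6]. For white noise sources, integral equations for the mean and the variance were derived in [2]. Single-frequency estimates from phased two-point correlations were proved in [14].

In computations, the unknowns and the wavenumbers are both finite in number. The Fourier method [18] recovers about $N^2$ coefficients from $N^{2-o(1)}$ wavenumbers, and finite sets adapted to Fourier–Bessel expansions are studied in [13]. The closest result to ours is due to Li, Zhai and Zhao [15]. They proved Lipschitz stability for piecewise constant deterministic sources in three dimensions, from phased data at a fixed frequency, with a constant depending on the partition. Constants of this kind typically grow exponentially with the number of pieces, as Rondi [16] showed for the conductivity problem.

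For phaseless data, Zhang, Guo, Li and Liu [19] introduced reference point sources. Chen, Liu, Sun, Wang and Zheng [5] extended the technique to random sources. They pose their problem for a finite admissible set of wavenumbers, and their reconstructions on a $30\times30$ grid use only four, all very large. Their stability estimates for the source use data in the whole plane, and they leave open an estimate from phaseless data on the measurement circle [5, Remark 3.2].

We consider their model. Let $\Omega_0=(-1,1)^2$ and $R\ge6$, and let $\dot W$ be real white noise. The radiating mild solution of $\Delta u+k^2u=g+\sigma\dot W$ is

$$u(x,k)=\int_{\Omega_0}G_k(x,y)g(y)\,dy+\int_{\Omega_0}G_k(x,y)\sigma(y)\,dW_y,\qquad G_k(x,y)=-\frac{\mathrm i}4H_0^{(1)}(k|x-y|).$$

For $N\ge2$, divide $\Omega_0$ into $N^2$ equal square pixels. Let $X_N$ be the space of real functions that are constant on each pixel and vanish outside $\Omega_0$. The experiments of [5] suggest the following admissible wavenumber problem.

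**(AWP)** Suppose that $g,\sigma^2\in X_N$. For which $M$ and $K$ can $M$ wavenumbers of size $K$ determine $g$ and $\sigma^2$ from the phaseless statistics on $\partial B_R$, with a Lipschitz constant that is polynomial in $N$ and $K$?

At high frequency a pixelated source radiates from the corners of its pixels. These form a lattice, so the data sample a trigonometric polynomial along circles wrapped around a torus. Stability holds once the circles visit every square of side about $1/N$.

Our results are as follows.

- For $CN\le K\le N^2$, we solve (AWP) up to a factor $\log^2N$. The condition $MK\ge cN^2$ is necessary (Theorem 3.4), and $MK\ge CN^2\log^2N$ is sufficient (Theorem 4.2).
- For fixed $M$, the condition $K\ge N^{2+2/(M+2)+\varepsilon}$ is sufficient (Theorem 4.4). Thus $2$ is the exact infimum of the exponents attainable with boundedly many wavenumbers.
- Every single $k\ge CN^3$ suffices. A smaller exponent valid for every $k$ would improve the bound of Bambah and Chowla [1] (Theorem 4.5).

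The case $M=1$ also shows that most circles of radius $\rho$ are $\rho^{-3/5+\varepsilon}$-dense modulo $\mathbb Z^2$. The earlier bound, valid for all radii, is $O(\rho^{-1/2})$; see Kang and Knill [12]. Lattice points in thin annuli have been studied on average over the radius [11] or the centre [7], but here all centres must be controlled at once. For this we use the wave envelope estimate of Guth and Maldague [8].

Section 2 describes the data. Section 3 proves a geometric criterion for stability, and the instability theorem. Section 4 verifies the criterion, and Section 5 concludes. An estimate for exponential sums is proved in the Appendix.

## 2 Phase retrieval formulas

Write $e(t)=\exp(2\pi\mathrm it)$, $\omega(\theta)=(\cos\theta,\sin\theta)$ and $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. All wavenumbers are at least $\pi$. Unless indicated otherwise, positive constants $c,C$ depend only on the measurement geometry.

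Following [5, 19], divide $\partial B_R$ into a fixed number $m\ge10$ of equal arcs. For each arc, place reference points $z_1,z_2$ on the ray through its midpoint, at distances $R/2$ and $R/2+\pi/(2k)$ from the origin. For $x$ on the arc, put $v_\ell=u+G_k(x,z_\ell)$. The *phaseless statistics* are the means, variances and covariances of $|u|^2,|v_1|^2,|v_2|^2$ at the same $x$ and $k$.

Set $d_\ell=2\big(|v_\ell|^2-|u|^2-|G_k(x,z_\ell)|^2\big)$ and $r_\ell=|x-z_\ell|$. Then

$$\begin{pmatrix}d_1\\ d_2\end{pmatrix}=A\begin{pmatrix}\operatorname{Re}u\\ \operatorname{Im}u\end{pmatrix},\qquad A=\begin{pmatrix}Y_0(kr_1)&-J_0(kr_1)\\ Y_0(kr_2)&-J_0(kr_2)\end{pmatrix}.$$

The data inverted in [5] are

$$\mathcal T_{1,k}\,g=(\mathbf E\,d_\ell)_\ell,\qquad \mathcal T_{2,k}\,\sigma^2=\big(\mathbf{Cov}(d_\ell,d_{\ell'})\big)_{\ell,\ell'}.$$

They are affine combinations of the phaseless statistics. They are linear in $g$ and in $\sigma^2$, respectively, so both operators are defined on all of $X_N$. For $q\in X_N$ and $\nu=1,2$, put

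$$U_{\nu,k}q(x)=\int G_k(x,y)^\nu q(y)\,dy,\qquad V_kq(x)=\int|G_k(x,y)|^2q(y)\,dy.$$

**Lemma 2.1.** *On $\partial B_R$ we have $|U_{\nu,k}q|\le Ck^{\nu/2}|\mathcal T_{\nu,k}q|$ and*

$$|\mathcal T_{1,k}q|\le C|U_{1,k}q|,\qquad |\mathcal T_{2,k}q|\le C\big(|U_{2,k}q|+|V_kq|\big).$$

*Proof.* For $k\ge\pi$ one has $|\det A|\ge(1-\frac7{20R})/(kR)$; see [19, Theorem 3.1] and [5, Theorem 2.1]. The entries of $A$ are $O(k^{-1/2})$, so $\|A^{-1}\|\le Ck^{1/2}$.

Now $\mathcal T_{1,k}q=A(\operatorname{Re}U_{1,k}q,\operatorname{Im}U_{1,k}q)^\top$. By the Itô isometry, $\mathcal T_{2,k}q=A\Sigma A^\top$, where $\Sigma$ is real and symmetric with

$$\Sigma_{11}+\Sigma_{22}=V_kq,\qquad \Sigma_{11}-\Sigma_{22}+2\mathrm i\Sigma_{12}=U_{2,k}q.$$

The inequalities follow. ∎

For a list $\mathbb K=(k_1,\dots,k_M)$ we measure the data by

$$\mathcal D_\nu(q)=\Big(\frac1M\sum_{j=1}^Mk_j^{2\nu+4}\,\|\mathcal T_{\nu,k_j}q\|^2_{L^2(\partial B_R)}\Big)^{1/2}.$$

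Let $h=2/N$, and let $y_n=(-1,-1)+hn$, $n\in\{0,\dots,N\}^2$, be the corners of the pixels. For $q\in X_N$ we have $\partial_1\partial_2q=\sum_nc_n\delta_{y_n}$, and we set $[q]=(\sum_n|c_n|^2)^{1/2}$. Each value of $q$ is a sum of at most $N^2$ of the $c_n$, so

$$\|q\|_{L^\infty}\le N[q].\tag{2.1}$$

Our goal is the estimate

$$[q]\le C\,\mathcal D_\nu(q)\qquad\text{for all }q\in X_N,\ \nu=1,2.\tag{2.2}$$

Applied to $g-\tilde g$ and $\sigma^2-\tilde\sigma^2$, with $\mathbb K\subset[K,2K]$, it gives Lipschitz constants in $L^\infty$ of order $NK^3$ for the mean and $NK^4$ for the variance.

## 3 Stochastic inverse problem

### 3.1 Integral equations

The function $U_{2,k}q$ does not solve a Helmholtz equation. We therefore extract Fourier information by stationary phase, which treats both values of $\nu$ together. To $k$ and $\nu$ we attach the radius

$$\rho=\frac{\nu k}{\pi N}.\tag{3.1}$$

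**Lemma 3.1.** *For $\nu=1,2$ there is a smooth, nowhere vanishing function $w_\nu$ on $\overline\Omega_0\times[\pi/6,\pi/3]$, independent of $k$ and $N$, such that for all $q\in X_N$,*

$$\Big\|\sum_nc_nw_\nu(y_n,\theta)\,e(-\rho\,n\cdot\omega(\theta))\Big\|_{L^2(\pi/6,\pi/3)}\le Ck^{2+\nu/2}\|U_{\nu,k}q\|_{L^2(\partial B_R)}+C\frac Nk[q].$$

*Proof.* Put $\kappa=\nu k$. Fix $\psi\in C_c^\infty(-\pi/3,\pi/3)$ equal to $1$ on $[-\pi/6,\pi/6]$, and define

$$(\mathcal B\phi)(\theta)=\kappa^{1/2}\int\psi(t)e^{-\mathrm i\kappa R\cos t}\phi\big(R\omega(\theta+t)\big)\,dt.$$

This is a convolution with multipliers $\kappa^{1/2}\int\psi(t)e^{\mathrm i(lt-\kappa R\cos t)}dt$, $l\in\mathbb Z$. The second derivative of the phase is at least $\kappa R/2$. By van der Corput's lemma, $\mathcal B$ is bounded on $L^2$, uniformly in $k$.

The asymptotic expansion of the Hankel function gives

$$k^{\nu/2}G_k(x,y)^\nu=e^{\mathrm i\kappa|x-y|}\big(b_\nu|x-y|^{-\nu/2}+O(k^{-1})\big),\qquad b_\nu\neq0,$$

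where the error bound holds for all derivatives. With $x=R\omega(\theta+t)$ and $\omega=\omega(\theta)$, write

$$|x-y|-R\cos t=\Psi(t)-\omega\cdot y,\qquad \Psi(t)=|x-y|-\omega\cdot(x-y).$$

The derivative $\Psi'$ vanishes exactly when the unit vectors $(x-y)/|x-y|$ and $\omega$ have the same tangential component at $x$. Both have positive normal component, so they must then be equal.

Hence there is exactly one critical point, where the ray from $y$ in direction $\omega$ meets $\partial B_R$. At that point $|\sin t|\le\sqrt2/R<1/2$, $\Psi=0$ and $\Psi''=R^2\cos^2t/|x-y|\ge c$. Stationary phase with parameters [10, Section 7.7] yields

$$\mathcal B\big[k^{\nu/2}G_k(\cdot,y)^\nu\big](\theta)=e^{-\mathrm i\kappa\omega\cdot y}w(y,\theta,k),\qquad w=w_\nu+O(k^{-1}),$$

with $w_\nu$ smooth and nowhere zero. Since the critical value is identically zero, the error bound holds for all derivatives in $y$.

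For $\theta\in[\pi/6,\pi/3]$ we have $\omega_1,\omega_2\ge1/2$. For any smooth $Z$,

$$\partial_1\partial_2(e^{-\mathrm i\kappa\omega\cdot y}Z)=-\kappa^2\omega_1\omega_2\,e^{-\mathrm i\kappa\omega\cdot y}(1-\kappa^{-1}\mathcal L)Z,$$

where $\mathcal L$ is a differential operator whose coefficients are bounded and independent of $y$. Take $Z=(1+\kappa^{-1}\mathcal L+\kappa^{-2}\mathcal L^2)w$. Then $(1-\kappa^{-1}\mathcal L)Z=w+O(k^{-3})$ and $Z=w_\nu+O(k^{-1})$. Integration against $q$ gives

$$-\kappa^2\omega_1\omega_2\,\mathcal B[k^{\nu/2}U_{\nu,k}q]=\sum_nc_nw_\nu(y_n,\theta)e^{-\mathrm i\kappa\omega\cdot y_n}+O\Big(k^{-1}\|q\|_{L^1}+k^{-1}\sum_n|c_n|\Big).$$

By (2.1) and the Cauchy–Schwarz inequality, the error is $O(N[q]/k)$. Since $\kappa h=2\pi\rho$, the lemma follows from the boundedness of $\mathcal B$. ∎

### 3.2 Stability of integral equations

Divide $\mathbb T^2$ into squares $Q$ of side $1/(16N)$, called *cells*. We need a standard inequality of Marcinkiewicz–Zygmund type.

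**Lemma 3.2.** *Let $P(\xi)=\sum_{n\in\{0,\dots,N\}^2}b_ne(-n\cdot\xi)$. For any choice of points $\xi_Q\in Q$,*

$$\tfrac12\|b\|_{\ell^2}\le\Big(\sum_Q|Q|\,|P(\xi_Q)|^2\Big)^{1/2}\le\tfrac32\|b\|_{\ell^2}.$$

*Proof.* If the $\xi_Q$ are the centres, the middle expression equals $\|b\|_{\ell^2}$ by the discrete Parseval identity. The same expression for $\partial^\alpha P$ is at most $(2\pi N)^{|\alpha|}\|b\|_{\ell^2}$. In general, expand $P(\xi_Q)$ in a Taylor series about the centre of $Q$. The terms with $\alpha\ne0$ contribute at most

$$\sum_{\alpha\ne0}\frac{(\pi/16)^{|\alpha|}}{\alpha!}\|b\|_{\ell^2}=(e^{\pi/8}-1)\|b\|_{\ell^2}\le\tfrac12\|b\|_{\ell^2}.\qquad∎$$

Fix $I=[\pi/4-\beta,\pi/4+\beta]$, where $0<\beta\le\pi/12$ is so small that $12\beta\max|\partial_\theta w_\nu|\le\min|w_\nu|$ for $\nu=1,2$.

**Definition 3.1.** Let $0<\gamma\le1$. The list $\mathbb K$ is *$\gamma$-admissible* if, for $\nu=1,2$ and every cell $Q$, the radii $\rho_j$ given by (3.1) satisfy

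$$\frac1M\sum_{j=1}^M\big|\{\theta\in I:\rho_j\omega(\theta)\in Q\bmod\mathbb Z^2\}\big|\ge\gamma|Q|.$$

**Theorem 3.3.** *There is $C_1$ with the following property. If $\mathbb K$ is $\gamma$-admissible and $\min_jk_j\ge C_1N\gamma^{-1/2}$, then $[q]\le C\gamma^{-1/2}\mathcal D_\nu(q)$ for all $q\in X_N$ and $\nu=1,2$.*

*Proof.* Put

$$S(\theta,\xi)=\sum_nc_nw_\nu(y_n,\theta)e(-n\cdot\xi),\qquad E^2=\frac1M\sum_j\int_I|S(\theta,\rho_j\omega(\theta))|^2d\theta.$$

Among the pairs $(j,\theta)$ with $\rho_j\omega(\theta)\in Q$, choose one at which the integrand does not exceed its average over those pairs. This gives $\theta_Q\in I$ and $\xi_Q\in Q$ with

$$E^2\ge\gamma\sum_Q|Q|\,|S(\theta_Q,\xi_Q)|^2.$$

Moreover, $|S(\theta_Q,\xi_Q)-S(\pi/4,\xi_Q)|\le\int_I|\partial_\theta S(t,\xi_Q)|\,dt$. Apply Lemma 3.2 to $S(\pi/4,\cdot)$ and to each $\partial_\theta S(t,\cdot)$. By Minkowski's inequality,

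$$E\ge\gamma^{1/2}\big(\tfrac12\min|w_\nu|-3\beta\max|\partial_\theta w_\nu|\big)[q]\ge c\gamma^{1/2}[q].$$

Lemmas 3.1 and 2.1 give $E\le C\mathcal D_\nu(q)+CN[q]/\min_jk_j$. For large $C_1$ the last term is absorbed. ∎

### 3.3 Instability

The next result rests on the familiar principle that a planar field of wavenumber $k$ has $O(k)$ effective degrees of freedom [4].

**Theorem 3.4.** *There are $c_0,c>0$ with the following property. Let $\mathbb K$ consist of $M$ wavenumbers in $[\pi,K]$, and suppose that one of the following holds:*

*(i) $K\le c_0N$, and $\delta=e^{-cN}$;*

*(ii) $MK\le c_0N^2$, and $\delta=e^{-c(N+N^2/M)}$.*

*Then there is $q\in X_N$ with $\|q\|_{L^\infty}=1$ and*

$$|U_{1,k}q|+|U_{2,k}q|+|V_kq|\le C\delta\qquad\text{on }\partial B_R,\text{ for all }k\in\mathbb K.$$

*All phaseless statistics of the two sources $(g,\sigma^2)=(0,1)$ and $(q,1+q)$ on $\Omega_0$ then differ by at most $C\delta$.*

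*Proof.* The distance $|R\omega(\theta)-y|$ extends holomorphically to a fixed complex neighbourhood of $(\mathbb R/2\pi\mathbb Z)\times\overline\Omega_0$, where it is bounded and has real part at least $1$. Also $|H_0^{(1)}(z)|+|H_0^{(2)}(z)|\le Ce^{|z|}$ for $\operatorname{Re}z\ge1$. Hence the kernels $G_k$, $G_k^2$ and $|G_k|^2=\frac1{16}H_0^{(1)}H_0^{(2)}$ extend to this neighbourhood with the bound $Ce^{CK}$.

In case (i), choose a nonzero $q\in X_N$ that depends only on $y_1$ in $\Omega_0$ and is orthogonal to the polynomials in $y_1$ of degree at most $N-2$. Normalize it in $L^\infty$. By Bernstein's theorem, such polynomials approximate each kernel within $Ce^{CK-bN}$, uniformly in $\theta$ and $y_2$, for a fixed $b>0$. This proves (i).

In case (ii), the $l$-th Fourier coefficient in $\theta$ of each of the three functions is at most $Ce^{CK-b|l|}\|q\|_{L^\infty}$. Put $L=\lfloor N^2/(20M)\rfloor$. The vanishing of all coefficients with $|l|\le L$, for all $k\in\mathbb K$, amounts to at most $6M(2L+1)$ real linear conditions. For small $c_0$ this is less than $N^2$, so a normalized $q$ satisfies them. The remaining coefficients sum to at most

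$$Ce^{CK-bN^2/(20M)}\le Ce^{-cN^2/M}.$$

If $M\le N$, this proves (ii). Otherwise $K\le c_0N$, and we take the better of the two constructions.

Finally, $(\operatorname{Re}u,\operatorname{Im}u)$ is Gaussian. Each phaseless statistic is therefore a fixed polynomial in its mean, its covariance and the reference fields. All of these are uniformly bounded for the two sources. ∎

## 4 Admissible wavenumbers

### 4.1 Preliminaries

For $d\in\mathbb Z^2\setminus\{0\}$, let $d^*$ be the primitive lattice vector in the direction of $d$. At most $2X/|d^*|$ positive multiples of $d^*$ have length at most $2X$. Hence, for $X\ge2$,

$$\sum_{0<|d|\le2X}|d^*|^{-1}\le CX\log X,\qquad\sum_{0<|d|\le2X}|d^*|^{-2}\le CX.\tag{4.1}$$

**Lemma 4.1.** *Let $X\ge2$.*

*(i) If $0<|d|\le2X$, a disc of radius $X$ contains at most $4X(b/|d|+1/|d^*|)$ points $n\in\mathbb Z^2$ for which $n\cdot d$ lies in a given interval of length $b$.*

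*(ii) For all $\xi\in\mathbb R^2$ and $\delta>0$, at most $C(X^3\delta+X^2\log X)$ pairs $n,n'\in\mathbb Z^2$ satisfy $|n+\xi|,|n'+\xi|\le X$ and $\big||n+\xi|-|n'+\xi|\big|\le\delta$.*

*Proof.* (i) The product $n\cdot d$ takes at most $b|d^*|/|d|+1$ values in the interval. Each value is taken on a line whose lattice points have spacing $|d^*|$. At most $2X/|d^*|+1\le4X/|d^*|$ of them lie in the disc.

(ii) There are $O(X^2)$ pairs with $n=n'$. If $d=n'-n\ne0$, then $\big|2n\cdot d+2\xi\cdot d+|d|^2\big|\le2X\delta$. Apply (i) with $b=2X\delta$, and sum over $d$ using (4.1). ∎

Fix nonnegative smooth functions $\chi$ on the circle and $\varphi$ on $\mathbb R^2$, both of integral $1$, supported in $I$ and in $\{|\zeta|<1/64\}$ respectively. Define

$$\Phi(\zeta)=\sum_{n\in\mathbb Z^2}N^2\varphi(N(\zeta-n)),\qquad\mu(\xi,\rho)=\int\chi(\theta)\,\Phi(\rho\omega(\theta)-\xi)\,d\theta.$$

Thus $\mu(\cdot,\rho)$ is the density of the wrapped arc at scale $1/N$.

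In Sections 4.2 and 4.3, $k_1,\dots,k_M$ are independent and uniformly distributed on $[K,2K]$. The symbols $\mathbb P$ and $\mathbb E$ refer to this choice. For each $\nu$, the radii $\rho_j$ are uniform on $[T,2T]$, where $T=\nu K/(\pi N)$.

Let $0<a\le1$. Suppose that, for both $\nu$, the set of $\xi\in\mathbb T^2$ with $\sum_j\mu(\xi,\rho_j)<aM$ has measure less than $\pi/(64N)^2$. Then every cell $Q$ contains a point $\xi$ outside this set, within $1/(64N)$ of its centre. The function $\Phi(\cdot-\xi)$ is supported in $Q$ modulo $\mathbb Z^2$ and is at most $CN^2$. It follows that $\mathbb K$ is $ca$-admissible. Markov's inequality therefore gives

$$\mathbb P(\mathbb K\text{ is not }ca\text{-admissible})\le CN^2\sum_{\nu=1}^2\int_{\mathbb T^2}\mathbb P\Big(\sum_j\mu(\xi,\rho_j)<aM\Big)d\xi.\tag{4.2}$$

### 4.2 Sets of nearly minimal size

**Theorem 4.2.** *There is $C_0$ such that, if*

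$$K\ge C_0N,\qquad M\ge C_0\Big(1+\frac{N^2\log N}K\Big)\log N,$$

*then (2.2) holds with probability at least $1-1/N$. Its constant is independent of $N$, $M$ and $K$.*

*Proof.* Fix $\xi$ and $\nu$. In polar coordinates,

$$\mathbb E\,\mu(\xi,\rho)\ge\frac1{2T^2}\int_{T\le|\zeta|\le2T}\chi(\arg\zeta)\,\Phi(\zeta-\xi)\,d\zeta.$$

Since $T\ge C_0/\pi$ is large, the part of the annulus where $\chi\ge c$ contains at least $cT^2$ disjoint translates of $[0,1)^2$. The integral of $\Phi$ over each is $1$. Hence $\mathbb E\mu\ge2a$ for a fixed $a\in(0,1]$.

A circle of radius $\rho\geq T$ meets a disc of radius $1/(64N)$ in an angle at most $C/(NT)$. Thus

$$\mu(\xi,\rho)\le C\frac NT\,\#\big\{n:\big||n+\xi|-\rho\big|\le1/N\big\}.$$

A given $n$ is counted with probability at most $2/(NT)$. Lemma 4.1(ii), with $X=3T$ and $\delta=2/N$, gives

$$\mathbb E\mu^2\le C\frac{N^2}{T^2}\cdot\frac1{NT}\Big(\frac{T^3}N+T^2\log T\Big)\le v:=C\Big(1+\frac{N\log N}T\Big).$$

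In the last step we used $\log T\le2\log N$ if $T\le N^2$, and $N\log T\le CT$ otherwise.

For $t\ge0$ we have $e^{-t}\le1-t+t^2/2$. Hence $\mathbb Ee^{-\lambda\mu}\le\exp(-2a\lambda+\lambda^2v/2)$ for $\lambda>0$. Taking $\lambda=a/v$ and using independence, we obtain

$$\mathbb P\Big(\sum_j\mu(\xi,\rho_j)<aM\Big)\le\exp\Big(-\frac{a^2M}{2v}\Big)\le N^{-cC_0}.$$

For large $C_0$, the result follows from (4.2) and Theorem 3.3. ∎

### 4.3 A fixed number of wavenumbers

The following estimates are proved in Appendix A.

**Lemma 4.3.** *Let $T\ge2$, $1\le H\le T$, $|a_n|\le1$, and*

$$S_H(\xi,\rho)=\sum_{n\in\mathbb Z^2,\ H/2<|n|\le H}a_n\,e(n\cdot\xi+\rho|n|).$$

*If $\rho$ is uniform on $[T,2T]$, then for all $\alpha,\varepsilon>0$,*

$$\sup_\xi\mathbb P(|S_H(\xi,\rho)|>\alpha)\le C\alpha^{-2}H^2\log(2H),\tag{4.3}$$

$$\int_{\mathbb T^2}\mathbb P(|S_H(\xi,\rho)|>\alpha)\,d\xi\le C_\varepsilon T^\varepsilon\Big(\frac{H^6}{\alpha^6}+\frac{H^5/T+H^3}{\alpha^4}\Big).\tag{4.4}$$

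**Theorem 4.4.** *Fix $M\ge1$ and $0<\varepsilon\le1/3$. If*

$$K\ge N^{2+\frac2{M+2}+\varepsilon},$$

*then (2.2) holds, with constant $C\sqrt M$, with probability at least $1-C_{M,\varepsilon}N^{-\varepsilon}$.*

*Proof.* In the probability bounds, constants may depend on $M$ and $\varepsilon$, so we may assume that $N$ is large. Put

$$\eta=\frac\varepsilon{6M+10},\qquad T_0=\pi^{-1}N^{1+\frac2{M+2}+\varepsilon}.$$

Then $T\ge T_0$, $T_0\le N^2$ and $NT^\eta\le T$.

Poisson summation gives

$$\mu(\xi,\rho)=1+\sum_{n\ne0}\hat\varphi(n/N)\,e(-n\cdot\xi)\int\chi(\theta)\,e(\rho\,n\cdot\omega(\theta))\,d\theta.$$

By stationary phase, the integral equals

$$(\rho|n|)^{-1/2}\sum_\pm\chi(\arg(\pm n))\,e\big(\pm(\rho|n|-\tfrac18)\big)+O\big((\rho|n|)^{-3/2}\big).$$

The errors sum to $O(N^{1/2}T^{-3/2})=O(T^{-1})$. Since $\hat\varphi$ decays rapidly, the terms with $|n|>NT^\eta/2$ also contribute $O(T^{-1})$ in absolute value. The two signs give complex conjugate sums. Therefore

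$$|\mu(\xi,\rho)-1|\le C\sum_{\substack{1\le H\le NT^\eta\\H\text{ dyadic}}}(HT)^{-1/2}|S_H(-\xi,\rho)|+CT^{-1},$$

where the $S_H$ are as in Lemma 4.3, with coefficients independent of $\xi$ and $\rho$.

If $\mu(\xi,\rho)<1/2$, then $|S_H(-\xi,\rho)|>(HT)^{1/2}T^{-2\eta}$ for some $H$. Put $p(\xi)=\mathbb P(\mu(\xi,\rho)<1/2)$. Summing (4.3) and (4.4) over $H$, we find

$$\sup_\xi p(\xi)\le CT^{6\eta}\frac NT,\qquad\int_{\mathbb T^2}p(\xi)\,d\xi\le CT^{16\eta}\Big(\frac{N^3}{T^3}+\frac N{T^2}\Big).$$

Take $a=1/(2M)$ in (4.2). Since $\mu\ge0$, the event in its integrand forces $\mu(\xi,\rho_j)<1/2$ for every $j$. It thus has probability at most $p(\xi)^M$, and

$$N^2\int_{\mathbb T^2}p(\xi)^M\,d\xi\le CN^2T^\varepsilon\Big(\frac NT\Big)^{M-1}\Big(\frac{N^3}{T^3}+\frac N{T^2}\Big).$$

The right side decreases in $T$. At $T=T_0\le N^2$ it is at most

$$CN^{2+2\varepsilon}(N/T_0)^{M+2}\le CN^{-M\varepsilon}.$$

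Hence $\mathbb K$ is $(c/M)$-admissible with the stated probability, and Theorem 3.3 applies. ∎

*Remark 4.1.* The elementary bound (4.3) alone gives the exponent $2+2/M$, which has the same limit $2$. The theorem of [8] is used only to replace $M$ by $M+2$.

*Remark 4.2.* For $M=1$, the proof shows that the circle meets every cell for all but a proportion $O(N^{-\varepsilon})$ of the radii in $[T,2T]$, whenever $T\ge N^{5/3+\varepsilon}$. This is the density statement of the Introduction.

### 4.4 A single wavenumber without exceptions

Part (i) below uses the argument of [1, 12]. Part (ii) explains the gap between the exponents $8/3$ and $3$.

**Theorem 4.5.** *(i) There is $C_0$ such that, for every $k\ge C_0N^3$, the list $\mathbb K=(k)$ satisfies*

$$[q]\le Ck^{1/2}N^{-1}\mathcal D_\nu(q),\qquad q\in X_N,\ \nu=1,2.$$

*(ii) Let $\lambda>2$ and $B>0$. Suppose that $\|q\|_{L^\infty}\le k^B\|\mathcal T_{1,k}q\|_{L^2(\partial B_R)}$ for all large $N$, all $k\ge N^\lambda$ and all $q\in X_N$. Then every large $X$ lies within*

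$$O\big(X^{\frac{\lambda-2}{2(\lambda-1)}}\log X\big)$$

*of a sum of two squares.*

*Proof.* (i) Here $\rho\ge C_0N^2/\pi$. Use orthonormal coordinates $(s,t)$ with first axis along $\omega(\pi/4)$. In these coordinates the integer lattice contains $\sqrt2\,\mathbb Z^2$. The centre of any cell therefore has a lattice translate with

$$\rho-\sqrt2\le s\le\rho,\qquad0\le t-\sqrt{\rho^2-s^2}\le\sqrt2.$$

For this point, $0\le s^2+t^2-\rho^2\le C\sqrt\rho$. Its distance from the circle is at most $C\rho^{-1/2}\le1/(64N)$, and its argument is $\pi/4+O(\rho^{-1/2})$.

Thus the cell contains, modulo $\mathbb Z^2$, an arc with $\theta\in I$ of angle $1/(64N\rho)=4N|Q|/\rho$. So $\mathbb K$ is $(N^2/k)$-admissible, and Theorem 3.3 applies.

(ii) Put $\rho=\sqrt X$, $N=\lfloor\rho^{1/(\lambda-1)}\rfloor$ and $k=\pi N\rho\ge N^\lambda$. Let $\delta\le1/2$ be the distance from the circle $|\zeta|=\rho$ to $\mathbb Z^2$. We may assume $\delta>0$. With $b=\lceil2/\delta\rceil$ and $r=\lfloor(N-1)/b\rfloor$, write

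$$P(t)=\Big(\frac1b\sum_{j=0}^{b-1}e(jt)\Big)^r=\sum_{j=0}^{N-1}p_je(jt).$$

Let $q=h^{-2}p_{n_1}p_{n_2}$ on the pixel with lower left corner $y_n$. Then $q\ge0$ and $\int q=1$, so $\|q\|_{L^\infty}\ge1/4$. For each unit vector $\omega$, one coordinate of $\rho\omega$ is at distance at least $\delta/\sqrt2$ from $\mathbb Z$. Consequently

$$\Big|\int q(y)e^{-\mathrm ik\omega\cdot y}dy\Big|\le|P(\rho\omega_1)P(\rho\omega_2)|\le2^{-r}.\tag{4.5}$$

We now use standard properties of Bessel functions [17]. Graf's addition theorem gives

$$U_{1,k}q(R\omega(\theta))=-\frac{\mathrm i}4\sum_{l\in\mathbb Z}H_l^{(1)}(kR)\,q_l\,e^{\mathrm il\theta},\qquad q_l=\int J_l(k|y|)e^{-\mathrm il\arg y}q(y)\,dy.$$

The Jacobi–Anger expansion and (4.5) give $|q_l|\le2^{-r}$. We also have $|q_l|\le(k/\sqrt2)^{|l|}/|l|!$.

The modulus $|H_l^{(1)}(kR)|$ increases with $|l|$ and is at most $C$ for $|l|\le kR$. For $l\ge\lfloor kR\rfloor$, the three-term recurrence then gives

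$$|H_{l+1}^{(1)}(kR)|\le\frac{3(l+1)}{kR}|H_l^{(1)}(kR)|.$$

So the numbers $|H_l^{(1)}(kR)|(k/\sqrt2)^l/l!$, for $l\ge\lfloor kR\rfloor$, decrease with ratio less than $1/2$. The first of them is $O(e^{-k})$. It follows that

$$\sup_{\partial B_R}|U_{1,k}q|\le C(k2^{-r}+e^{-k}).$$

By Lemma 2.1 and the hypothesis, $r=O(\log X)$. Since $b\le3/\delta$, this means $\delta=O(N^{-1}\log X)$. Some $n\in\mathbb Z^2$ satisfies $\big||n|^2-X\big|\le3\rho\delta$, which is the claimed bound. ∎

*Remark 4.3.* For $\lambda<3$ the exponent in (ii) is below $1/4$. To our knowledge, the exponent $1/4$ of [1] has never been lowered.

*Remark 4.4.* The data in [5] are generated by the trapezoidal rule with $N=60$, which replaces the source by point masses at the $y_n$. Their four wavenumbers $82.5\pi,\dots,85.5\pi$ give radii from $1.375$ to $1.425$, on both sides of $\sqrt2$. The circles thus pass close to $(1,1)\equiv0$, where the discrete transform of a smooth source is concentrated. This suggests, without proving it, that those reconstructions rely on the same wrapping.

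## 5 Conclusion

For random sources on $N\times N$ pixels, the phaseless statistics on a circle pass from exponential instability to polynomial stability when $MK$ passes $N^2$. This holds throughout $CN\le K\le N^2$, up to a factor $\log^2N$. For each $\varepsilon>0$, a number of wavenumbers independent of $N$ suffices at size $N^{2+\varepsilon}$.

We have not removed the logarithms. For a fixed $M$, we have only located the best exponent between $2$ and $2+2/(M+2)$. The estimates also assume that the source is exactly constant on a known grid, since the information is carried by the corners of the pixels.

## 6 Appendix

### 6.1 Appendix A

We first state the theorem of Guth and Maldague, which refines the wave envelope estimate of [9].

Let $\Gamma=\{\zeta\in\mathbb R^3:\zeta_1^2+\zeta_2^2=\zeta_3^2,\ \frac12\le|\zeta_3|\le1\}$, and let $\Lambda$ be large. For dyadic $s\in[\Lambda^{-1/2},1]$, let $\mathbf S_s$ be the canonical partition of the $s^2$-neighbourhood of $\Gamma$ into planks $\tau$ of dimensions $1\times s\times s^2$. Denote the planks with $s=\Lambda^{-1/2}$ by $\vartheta$.

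To each $\tau$ belongs a tiling of $\mathbb R^3$ by boxes $U$ of dimensions $s^2\Lambda\times s\Lambda\times\Lambda$, which are translates of a dilated dual box of $\tau$. The boxes carry localized weights $W_U\ge0$ with $\int W_U\le C|U|$ and $\sum_UW_U\le C$. Write

$$\widehat{F_\vartheta}=\mathbf 1_\vartheta\hat F,\qquad A_\tau=\sum_{\vartheta\subset\tau}|F_\vartheta|^2,\qquad\langle A\rangle_U=|U|^{-1}\int A\,W_U.$$

**Theorem 6.1** ([8, Theorem 2]). *Let $F$ be a Schwartz function with $\hat F$ supported in the $\Lambda^{-1}$-neighbourhood of $\Gamma$. For all $\alpha,\varepsilon>0$,*

$$\alpha^4\,|\{|F|>\alpha\}|\le C_\varepsilon\Lambda^\varepsilon\sum_s\sum_{\tau\in\mathbf S_s}{\sum_U}'\,|U|\,\langle A_\tau\rangle_U^2,$$

*where the inner sum runs over the boxes with $C_\varepsilon\Lambda^\varepsilon\langle A_\tau\rangle_U\ge\alpha^2s^2$.*

The threshold in [8] is $\alpha^2/(\#\tau)^2$, where $\#\tau\le C/s$ counts the planks of $\mathbf S_s$ on which $\hat F\ne0$. That statement implies the one above.

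*Proof of Lemma 4.3.* Majorize $\mathbf 1_{[1,2]}(\rho/T)$ by $\psi_0(\rho/T)$, where $\psi_0\geq 0$ is a Schwartz function with spectrum in $[-1,1]$. Expanding the square and using Lemma 4.1(ii), we get

$$\mathbb E|S_H|^2\le C\,\#\big\{(n,n'):|n|,|n'|\le H,\ \big||n|-|n'|\big|\le1/T\big\}\le CH^2\log(2H).$$

This proves (4.3).

For (4.4) we may assume that $T$ is large. Put $\Lambda=HT$. Choose a Schwartz function $\psi$ on $\mathbb R^3$ with $|\psi|\ge1$ on $[0,2]^3$ and with spectrum in the ball $B(0,1/8)$. Let

$$F(z)=\psi(z/\Lambda)\,S_H(z/H).$$

Then $\hat F$ is supported in the balls $B_n=B(\zeta_n,1/(8\Lambda))$, where $\zeta_n=(n,|n|)/H\in\Gamma$, and $|\hat F|\le C\Lambda^3$. By periodicity in $\xi$,

$$\Lambda^3\int_{\mathbb T^2}\mathbb P(|S_H|>\alpha)\,d\xi\le C\,|\{|F|>\alpha\}|.\tag{6.1}$$

*Step 1: decomposition of $A_\tau$.* For $d\in\mathbb Z^2$, let $r_\tau(d)$ be the number of triples $(\vartheta,n,n')$ such that $\vartheta\subset\tau$ meets both $B_n$ and $B_{n'}$, and $n-n'=d$. Each triple contributes to $\widehat{A_\tau}$ a function bounded by $C\Lambda^3$ and supported in $B(\zeta_n-\zeta_{n'},1/(4\Lambda))$.

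Balls belonging to different $d$ are disjoint, because their centres are at least $1/H$ apart. Hence $A_\tau=\sum_dA_{\tau,d}$ is an orthogonal sum, with

$$\|A_{\tau,d}\|_{L^\infty}\le Cr_\tau(d),\qquad\|A_{\tau,d}\|_{L^2}^2\le C\Lambda^3r_\tau(d)^2.\tag{6.2}$$

*Step 2: counting.* Each $B_n$ meets $O(1)$ planks $\vartheta$. A sector of radius $H$ and angle $O(s)$ contains $O(H^2s+H)$ lattice points. Thus

$$r_\tau(0)\le C(H^2s+H),\qquad\sum_{\tau\in\mathbf S_s}r_\tau(0)\le CH^2.\tag{6.3}$$

If $B_n$ and $B_{n'}$ meet the same $\vartheta$, the angle between $n$ and $n'$ is $O(\Lambda^{-1/2})$. So $|n\cdot d^\perp|\le CH^2\Lambda^{-1/2}$. For $d\ne0$, Lemma 4.1(i) gives

$$\sum_{\tau\in\mathbf S_s}r_\tau(d)\le C\Big(\frac{H^3}{\Lambda^{1/2}|d|}+\frac H{|d^*|}\Big).$$

Square this and sum over $0<|d|\le2H$. By (4.1) and (6.2),

$$\sum_{\tau\in\mathbf S_s}\|A_\tau-A_{\tau,0}\|_{L^2}^2\le C\Lambda^3\Big(\frac{H^5\log(2H)}T+H^3\Big).\tag{6.4}$$

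*Step 3: summation.* The Cauchy–Schwarz inequality gives $\sum_U|U|\langle|A|\rangle_U^2\le C\|A\|_{L^2}^2$ for every $A\in L^2$. Put

$$s_0=C_\varepsilon'\Lambda^\varepsilon H^2\alpha^{-2}+H^{-1},$$

with $C'_\varepsilon$ large.

Suppose first that $s>s_0$. By (6.2) and (6.3),

$$\langle|A_{\tau,0}|\rangle_U\le CH^2s\le\frac{\alpha^2s^2}{2C_\varepsilon\Lambda^\varepsilon}.$$

Every box retained in Theorem 6.1 therefore satisfies $\langle A_\tau\rangle_U\le2\langle|A_\tau-A_{\tau,0}|\rangle_U$. The contribution of this scale is bounded by a constant times (6.4).

If $s\le s_0$, the contribution is bounded by a constant times the sum of (6.4) and

$$\sum_{\tau\in\mathbf S_s}\|A_{\tau,0}\|_{L^2}^2\le C\Lambda^3H^2(H^2s_0+H)\le C''_\varepsilon\Lambda^{3+\varepsilon}\big(H^6\alpha^{-2}+H^3\big).$$

There are $O(\log\Lambda)$ scales, and $\Lambda\le T^2$. Theorem 6.1 and (6.1) now give (4.4), after renaming $\varepsilon$. ∎
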